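# THE SHARP RIGIDITY TRICHOTOMY, NEGATIVE SPECTRA, AND CRITICAL DIMENSIONS OF SINKHORN DIVERGENCES WITH GENERAL CONVEX REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing relative entropy by a convex penalty $\varphi$ in the Sinkhorn divergence gives a debiased cost $S$. Di Marino and Gerolin (2020) asked whether $S$ is non-negative on probability measures. We study this question for the cost $|x-y|^2$ on $\mathbb R^d$, $d\ge2$, and strictly convex, $C^1$, superlinear $\varphi$. The answer depends on $h=(\varphi^*)'$ and on the growth index
$$\kappa=\liminf_{r\to\infty}\frac{r\log r}{\varphi(r)\log\log r}\in[0,\infty].$$

First, if $S\ge0$, then $h$ is the Laplace transform of a distribution on $[0,\infty)$ that is a positive measure on $(\kappa\log2,\infty)$. Second, this gives a complete classification when $\kappa=0$, which includes every penalty growing at least as fast as entropy: $S\ge0$ if and only if $h$ is the moment generating function of a positive random variable. Third, the growth threshold and the constant $\log2$ are both sharp. For every $d$, every $\kappa\in(0,\infty]$ and every $0<t_0<\kappa\log2$, we construct a positive definite divergence on $\mathbb R^d$ whose distribution has a negative atom at $t_0$. Fourth, when $\kappa<\infty$ each of these examples takes negative values above a finite critical dimension. When $\kappa=0$, positivity in the plane implies positivity in every dimension.

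*2020 Mathematics Subject Classification.* Primary 49Q22, 46E22; Secondary 30D15, 44A10.

*Key words and phrases.* Sinkhorn divergence, Csiszár divergence, Hadamard powers, entire functions, rigidity.

## 1. Introduction

A *regularizer* is a lower semicontinuous convex function $\varphi:[0,\infty)\to[0,\infty]$ that is $C^1$ and strictly convex on $(0,\infty)$, with $\varphi(1)=\varphi'(1)=0$ and $\varphi(r)/r\to\infty$. For compactly supported probability measures on $\mathbb R^d$, put
$$\mathrm{OT}(\alpha,\beta):=\inf_{\pi\in\Pi(\alpha,\beta),\ \pi\ll\alpha\otimes\beta}\int|x-y|^2d\pi+\varepsilon\int\varphi\Big(\frac{d\pi}{d(\alpha\otimes\beta)}\Big)d(\alpha\otimes\beta),\tag{1}$$
$$S(\alpha,\beta):=\mathrm{OT}(\alpha,\beta)-\tfrac12\mathrm{OT}(\alpha,\alpha)-\tfrac12\mathrm{OT}(\beta,\beta).$$
We call $\varphi$ *debiasable in dimension $d$* if $S\ge0$ for all such pairs. By dilation this property does not depend on $\varepsilon>0$, so we take $\varepsilon=1$. It passes to lower dimensions.

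For relative entropy, Feydy et al. [7] derived $S\ge0$ from positivity of the Gibbs kernel. Eriksson [6] proved the converse for arbitrary finite symmetric costs, using the diagonal Hessian (see also [9]), and related the dependence on $\varepsilon$ to Hadamard powers of that kernel. Duality and Sinkhorn-type algorithms for other penalties are developed in [4, 13]. Di Marino and Gerolin [4, §3.3] observed that the entropic positivity proof does not extend, and left the sign of $S$ open.

Let $\psi(s)=\sup_{r\ge0}(rs-\varphi(r))$ and $h=\psi'$. Then $h$ is continuous and non-decreasing, $h(-\infty)=0$, $h(0)=1$, $h(\infty)=\infty$ and $\psi(0)=0$. If
$$h(s)=\langle\mathfrak m,e^{ts}\rangle$$
for a distribution $\mathfrak m$ in the variable $t\in[0,\infty)$, we call $\mathfrak m$ the *spectrum* of $\varphi$. Entropy has spectrum $\delta_1$. In general, the optimal density is a superposition, with weights $\mathfrak m$, of Hadamard powers of a rescaled Gibbs kernel. This raises three questions.

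1. *Existence:* Must a debiasable regularizer have a spectrum?
2. *Rigidity:* Can the spectrum of a debiasable regularizer have a negative part?
3. *Dimension:* Does positivity in the plane imply positivity in every dimension?

We answer them for $d\ge2$ in terms of
$$\kappa:=\liminf_{s\to\infty}\frac{\log h(s)}{s\log s}=\liminf_{r\to\infty}\frac{r\log r}{\varphi(r)\log\log r}.$$
The two expressions agree by the substitution $s=\varphi'(r)$ and the inequalities $\varphi(r)\le r\varphi'(r)\le\varphi(Kr)/(K-1)$, valid for $r\ge1$ and $K>1$.

**Overview of Main Results.**

- **Positivity at Complex Roots (Theorem 3.3).** If $\varphi$ is debiasable in dimension 2, then $h$ is entire and has a spectrum. The complex roots of $h=\lambda$, for non-critical $\lambda>1$, satisfy a family of matrix inequalities.
- **The Sharp Rigidity Trichotomy (Theorems 4.2, 5.1 and 6.1).** Fix $d\ge2$.
  - (i) If $\kappa=0$, then $\varphi$ is debiasable if and only if it has a positive spectrum.
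  - (ii) If $0<\kappa<\infty$, a debiasable $\varphi$ has positive spectrum on $(\kappa\log2,\infty)$. Every point of $(0,\kappa\log2)$ carries a negative atom for some debiasable $\varphi$ of index $\kappa$.
  - (iii) If $\kappa=\infty$, every point of $(0,\infty)$ does.
- **Critical Dimensions (Theorem 5.2).** The examples constructed for (ii) are debiasable only up to a finite dimension.

For $\kappa>0$ we determine where negative spectrum can occur, but we do not obtain a necessary and sufficient criterion for debiasability.

## 2. Dual Structure and the Second Variation of $S$

We write PSD for positive semidefinite, and identify measures on finite sets with vectors. Put $k_t(x,y)=e^{-t|x-y|^2}$ and $\|\xi\|_{k_t}^2=\iint k_t\,d\xi\,d\xi$. Given a function $f$, define entrywise
$$M(x,y)=f(x)+f(y)-|x-y|^2,\qquad A=\psi(M),\qquad B=h(M),\qquad W=h'(M),$$
the last when $h$ is differentiable.

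**Lemma 2.1 (Duality and self-potentials).**

(a) *Let $f,g$ be continuous and $s=f(x)+g(y)-|x-y|^2$. The objective (1) at a coupling of density $r$ equals*
$$\int f\,d\alpha+\int g\,d\beta-\iint\psi(s)\,d\alpha\,d\beta+\iint[\varphi(r)+\psi(s)-rs]\,d\alpha\,d\beta.\tag{2}$$
*The bracket is non-negative and vanishes when $r=h(s)$.*

(b) *$\mathrm{OT}$ is weakly continuous on measures supported in a fixed compact set.*

(c) *If $h$ is strictly increasing, every finitely supported positive measure $\mu\neq0$ has a unique self-potential, that is, a function $f:\mathbb R^d\to\mathbb R$ with $B\mu=1$ everywhere.*

*Proof.* Part (a) follows from the marginal constraints and the Fenchel–Young inequality.

For (b) we use the argument of [5]. Couple $\alpha$ to $\alpha'$ and $\beta$ to $\beta'$ optimally for $W_1$. The product of the two Markov kernels sends $\Pi(\alpha,\beta)$ into $\Pi(\alpha',\beta')$ and $\alpha\otimes\beta$ to $\alpha'\otimes\beta'$. By Jensen's inequality it does not increase the penalty. It changes the cost by at most $C(W_1(\alpha,\alpha')+W_1(\beta,\beta'))$.

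For (c), the function $2\langle f,\mu\rangle-\mu^\top A\mu$ is strictly concave in $f|_{\operatorname{supp}\mu}$. It tends to $-\infty$ at infinity, because $\psi(s)\ge s/|\mu|+c|s|-C$ for some $c>0$. Its critical point equation is $B\mu=1$ on $\operatorname{supp}\mu$. At any other $x$, the equation $B\mu(x)=1$ determines $f(x)$. □

**Lemma 2.2 (A necessary condition).** *Let $Z\subset X\subset\mathbb R^d$ be finite, let $\mu$ be a probability measure with support $Z$, and let $f:X\to\mathbb R$ satisfy $B\mu=1$ on $X$. Suppose that $B>0$ on $X\times Z$ and that $B|_{Z\times Z}$ is invertible. If $\varphi$ is debiasable in dimension $d$, then*
$$\eta^\top A\eta\ge0\qquad\text{whenever }\eta\in\mathbb R^X\text{ and }B\eta=0\text{ on }Z.$$

*Proof.* By invertibility we can write $\eta=a-b$, where $a,b>0$ on $X\setminus Z$ and $Ba=Bb=0$ on $Z$. We have $\sum a_x=\mu^\top Ba=0$, and likewise for $b$. Thus $\alpha=\mu+ta$ and $\beta=\mu+tb$ are probability measures for small $t>0$.

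The matrix $P_{xy}=\alpha_xB_{xy}\beta_y$ has marginals $\alpha+t^2a\odot Bb$ and $\beta+t^2b\odot Ba$, where $\odot$ is the entrywise product. The vectors $a\odot Bb$ and $b\odot Ba$ have equal sums. They are therefore the marginals of a fixed real matrix $N$ supported on $(X\times Z)\cup(Z\times X)$. On that set $w=\alpha_x\beta_y\ge ct$ and $B>0$, so $P-t^2N$ is a coupling for small $t$.

Apply (2) to this coupling with $g=f$. The bracket vanishes where $N=0$. Elsewhere $r=B+O(t^2/w)$ and $\varphi'(B)=M$, so the entry contributes $w\cdot o(t^2/w)$. Hence
$$\mathrm{OT}(\alpha,\beta)=\langle f,\alpha+\beta\rangle-\alpha^\top A\beta+o(t^2).$$
The same holds for $(\alpha,\alpha)$ and $(\beta,\beta)$. Therefore $S(\alpha,\beta)=\frac12t^2\eta^\top A\eta+o(t^2)$. □

The next lemma follows the strategy of [7], which deduces positivity from concavity of the self-cost.

**Lemma 2.3 (A global lower bound).** *Suppose $h\in C^1$ and $h'>0$. Let $\alpha,\beta$ have the same finite support, and put $\eta=\alpha-\beta$. Form $A,B,W$ from the self-potential of $\mu=\beta+\tau\eta$. There are vectors $\zeta=\zeta(\tau)$ such that*
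$$S(\alpha,\beta)\ge\frac12\int_0^1\big(\eta^\top A\eta+2\eta^\top B\zeta+2\zeta^\top W\zeta\big)\,d\tau.$$

*Proof.* By the implicit function theorem, $f$ is $C^1$ in $\tau$. Put $u=\partial_\tau f$ and $\zeta=u\odot\mu$. By (2), the self-cost is $E(\tau)=2\langle f,\mu\rangle-\mu^\top A\mu$. Using $B\mu=1$ we get
$$\tfrac12E'=\langle f-A\mu,\eta\rangle,\qquad-\tfrac12E''=\eta^\top A\eta+\eta^\top B\zeta.$$
Differentiating $B\mu=1$ and pairing with $\zeta$ gives
$$0=\eta^\top B\zeta+\tfrac12\sum W_{xy}(u_x+u_y)^2\mu_x\mu_y\ge\eta^\top B\zeta+2\zeta^\top W\zeta.$$
So $-\frac12E''$ is at least the integrand in the statement.

Now take both functions in (2) equal to the self-potential of $\beta$. This gives $\mathrm{OT}(\alpha,\beta)\ge E(0)+\frac12E'(0)$. Similarly $\mathrm{OT}(\alpha,\beta)\ge E(1)-\frac12E'(1)$. Averaging yields $S\ge-\frac14\int_0^1E''$. □

The easy direction of the classification is the bound of [6, Theorem 3.1(a)], integrated over the spectrum.

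**Proposition 2.4 (Positive spectra).** *If $h(s)=\int_{(0,\infty)}e^{ts}d\mathfrak m(t)$ with $\mathfrak m\ge0$, then $S(\alpha,\beta)>0$ for $\alpha\ne\beta$, in every dimension.*

*Proof.* Continuous self-potentials $f_\alpha,f_\beta$ exist by [4, Lemma 3.1, Theorems 3.4 and 3.6] and symmetry. Use them in (2). Since $\psi(s)=\int(e^{ts}-1)t^{-1}d\mathfrak m$,
$$S(\alpha,\beta)\ge\frac12\int\|e^{tf_\alpha}\alpha-e^{tf_\beta}\beta\|_{k_t}^2\,\frac{d\mathfrak m(t)}t.$$
If $S=0$, then $e^{tf_\alpha}\alpha=e^{tf_\beta}\beta=:\nu_t$ for $\mathfrak m$-almost every $t$. On the common support, both $f_\alpha(x)$ and $f_\beta(x)$ solve $\int e^{ta}(k_t\nu_t)(x)\,d\mathfrak m(t)=1$ in $a$. Hence they agree, and $\alpha=\beta$. □

## 3. Analytic Continuation and Positivity at Complex Roots

Throughout Sections 3 and 4, $\varphi$ is debiasable in dimension 2. We use Widder's theorem [14, Ch. VI, §21]: if $E$ is continuous and $E(a+b)$ is a PSD kernel on $\mathbb R$, then $E$ is the two-sided Laplace transform of a positive measure. Our first step is a variant of Schoenberg's theorem on entrywise functions [10].

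**Lemma 3.1 (The one-atom test).** *The function $h$ extends to a transcendental entire function with non-negative Taylor coefficients. It is an increasing bijection from $\mathbb R$ onto $(0,\infty)$.*

*Proof.* Apply Lemma 2.2 with $\mu=\delta_0$ and $f(x)=|x|^2$. Here $B(0,\cdot)=1$ and $A(0,\cdot)=0$, so $\psi(2x\cdot y)$ is PSD on $\mathbb R^2$. Test with even and odd measures on a line, and apply Widder's theorem to $\psi(e^a)\pm\psi(-e^a)$. This gives
$$\psi(s)=\int|s|^p\,d\rho_+(p)+\operatorname{sgn}(s)\int|s|^p\,d\rho_-(p),\qquad\rho_\pm\ge0.$$
Both measures live on $(0,\infty)$ because $\psi(0)=0$.

For an integer $n\geq0$, put $E_n(r)=\int_0^{2\pi}\psi(r\cos\theta)\cos n\theta\,d\theta$. The kernel $E_n(rr')$ is PSD on $(0,\infty)$. Also $E_n(r)=4\int r^pc_n(p)\,d\rho_\pm(p)$, with the sign $(-1)^n$, where
$$c_n(p)=\int_0^{\pi/2}\cos^p\theta\cos n\theta\,d\theta=\frac{\pi\,\Gamma(p+1)}{2^{p+1}\Gamma(1+\frac{p+n}2)\Gamma(1+\frac{p-n}2)}.$$
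By Widder's theorem and uniqueness of Laplace transforms, $c_n\rho_\pm\ge0$. But $c_n(p)<0$ for positive $p\in(n-4,n-2)$. So $\rho_+$ is carried by the even integers and $\rho_-$ by the odd integers.

Thus $\psi$ is entire with non-negative coefficients. The remaining claims follow from monotonicity and the limits of $h$ at $\pm\infty$. □

We need two classical tools. The first goes back at least to Calabi [3], and the second is a weak form of Wiman–Valiron theory [8].

**Lemma 3.2 (Continuation and rescaling).**

(a) *Let $K(z,w)$ be holomorphic in $z$ and antiholomorphic in $w$ on a connected Riemann surface. If $K$ is PSD on an arc, it is PSD everywhere.*

(b) *There are $q_n\to0^+$ and entire functions $v_n$, positive on $\mathbb R$, such that $q_nh(v_n(z))\to e^z$ locally uniformly on $\mathbb C$.*

*Proof. Proof of (a).* Take a relatively compact domain meeting the arc. Consider its Bergman space for a smooth area form, with reproducing vectors $b_w$. The integral operator $T$ with kernel $K$ is bounded, and $K(z,w)=\langle Tb_w,b_z\rangle$. By the identity theorem, the $b_w$ with $w$ on the arc span a dense subspace. Hence $T\ge0$.

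*Proof of (b).* Write $h(z)=\sum a_jz^j$, and let $N_r$ have the law $a_jr^j/h(r)$. Its mean $\nu(r)$ tends to infinity, and its variance is $r\nu'(r)$. So $\int_1^\infty\operatorname{Var}(N_r/\nu(r))\,dr/r<\infty$. Choose $r_n\to\infty$ with $\epsilon_n^2:=\operatorname{Var}(N_{r_n}/\nu(r_n))\to0$. For $\operatorname{Re}z\le0$,
$$\Big|\frac{h(r_ne^{z/\nu(r_n)})}{h(r_n)}-e^z\Big|=\big|\mathbb E\,e^{zN_{r_n}/\nu(r_n)}-e^z\big|\le\epsilon_n|z|.$$
Take $v_n(z)=r_ne^{(z-L_n)/\nu(r_n)}$ and $q_n=e^{L_n}/h(r_n)$, with $L_n\to\infty$ slowly enough. □

**Theorem 3.3 (Positivity at complex roots).** *Let $\varphi$ be debiasable in dimension 2. Let $\lambda>1$ not be a critical value of $h$ on $\mathbb C$. Let $(u_j)$ be the complex roots of $h=\lambda$, and let $u_0=s_\lambda$ be the real one.*

(a) *For every $k\ge0$, the matrix $\big(h^{(k)}(u_i+\bar u_j-s_\lambda)\big)_{i,j}$ is PSD.*

(b) *For every $s\ge0$, the function $h$ omits $[h(s),\infty)$ on $\{\operatorname{Re}u<s\}$. Moreover,*
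$$|h(\sigma+iy)|\le Ch(\sigma+1)(1+|y|)^4\qquad(\sigma\ge0),\tag{3}$$
*and, if $\lambda>h(1)$,*
$$|h(u)-\lambda|^{\pm1}\le C_\lambda(1+|u|)^4\qquad(\operatorname{Re}u\le0).\tag{4}$$

(c) *The regularizer $\varphi$ has a spectrum.*

*Proof. Proof of (a). Step 1: two atoms.* For small $q>0$, let $f$ be the self-potential on $\mathbb R$ of $\lambda^{-1}\delta_0+q\delta_1$, a measure of mass less than one. We claim that $B$ is PSD on $\mathbb R$.

The matrix $B|_{\{0,1\}^2}$ is invertible. Otherwise $B\mu=1$ would make its rows equal, so all four entries would agree. This contradicts $M_{00}+M_{11}-2M_{01}=2$.

Put the missing mass at a point $L\to\infty$. The new self-potential is bounded above at the three atoms, because $\mu_zB_{zz}\le1$. It is then bounded below there, because $B\mu=1$ and $h(-\infty)=0$. The entries of $B$ between $L$ and any fixed point therefore tend to zero. By uniqueness, the new potential converges pointwise to $f$. Its $3\times3$ matrix $B$ is invertible for large $L$.

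Regard this probability measure as lying on the first axis of $\mathbb R^2$. Then $M((x,w),(y,w'))=M(x,y)+2ww'$. A measure $\eta=\sum\eta_i(\delta_{(x_i,w)}-\delta_{(x_i,-w)})$ has $B\eta=0$ on the axis. Lemma 2.2 shows that $\psi(M+2w^2)-\psi(M-2w^2)$ is PSD on $\mathbb R$. Divide by $4w^2$, let $w\to0$, and then let $L\to\infty$. This proves the claim.

*Step 2: a complex curve.* Put $g(x)=f(x)-x^2$, $u=M(x,0)$ and $v=M(x,1)$. The map $x\mapsto(u,v)$ is a bijection from $\mathbb R$ onto the real points of
$$\Gamma_q=\{(u,v)\in\mathbb C^2:\ \lambda^{-1}h(u)+qh(v)=1\},$$
with inverse $x=\frac12(v-u+g(0)-g(1))$. Define $x$ on all of $\Gamma_q$ by this formula. By Step 1, the kernel
$$K_q=h\big(u+\overline{u'}-2g(0)+2x\overline{x'}\big)$$
is PSD on the real points.

We also need the limit of $g(0)$ and $g(1)$ as $q\to0$. The equations at the atoms are
$$\lambda^{-1}h(M_{00})+qh(M_{01})=1=\lambda^{-1}h(M_{01})+qh(M_{11}).$$
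The second gives $M_{01}\le s_\lambda$, and then the first gives $M_{00}\to s_\lambda$. Thus $M_{11}=2M_{01}-M_{00}+2$ is bounded above, so $M_{01}\to s_\lambda$. Hence $g(0)$ and $g(1)$ both tend to $s_\lambda/2$.

*Step 3: joining the sheets.* Fix finitely many roots $u_0,\dots,u_J$. Choose $\tau\in(0,1)$ so that $h/\lambda$ has inverse branches $U_j$ on $\{|w-1|<\tau\}$ with $U_j(1)=u_j$. Define $R_q$ by $qh(R_q)=\tau$, so that $R_q\to\infty$. Since $|h(v)|\le h(|v|)$, the connected sets
$$\Sigma_j=\{(U_j(1-qh(v)),v):|v|<R_q\}$$
are well defined and lie in the smooth part of $\Gamma_q$. The sheet $\Sigma_0$ contains a real arc. We show that, for $q=q_n$ from Lemma 3.2(b) and large $n$, all the sheets lie in one component of the smooth part.

Join $U_0(1-\tau/2)$ to $U_j(1-\tau/2)$ by a path $p$ avoiding the roots of $h=\lambda$. Then $1-h(p)/\lambda$ is a loop in $\mathbb C\setminus\{0\}$. By appending turns around $u_j$, we make its winding number zero. Thus $1-h(p(t))/\lambda=e^{z(t)}$ for a loop $z(t)$ based at $\log(\tau/2)$.

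The functions $\log(q_nh(v_n(z)))$ converge locally uniformly to $z$. For large $n$ they have holomorphic inverses $\Lambda_n$, real on the real axis, on a disc about $0$ containing this loop. The path
$$t\mapsto\big(p(t),\,v_n(\Lambda_n(z(t)))\big)$$
lies in $\Gamma_{q_n}$, and $h'(v)\ne0$ along it. At both endpoints $v>0$ and $q_nh(v)=\tau/2$. So it joins $\Sigma_0$ to $\Sigma_j$ through smooth points.

By Lemma 3.2(a), $K_{q_n}$ is PSD on $\bigcup_j\Sigma_j$. Let $n\to\infty$ with the $v$-coordinates fixed. We find that
$$h(u_i+\bar u_j-s_\lambda+2x\overline{x'})$$
is PSD on $\{0,\dots,J\}\times\mathbb C$. Taking the coefficient of $(x\overline{x'})^k$ proves (a).

*Proof of (b).* The minor indexed by $0,j$ with $k=0$ gives $h(2\operatorname{Re}u_j-s_\lambda)\ge\lambda$. Hence $\operatorname{Re}u_j\ge s_\lambda$. So on $\{\operatorname{Re}u<s\}$ the function $h$ omits every non-critical $\lambda>h(s)$. There are only countably many critical values and the image is open, so $h$ omits the whole ray.

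Consequently $P=\sqrt{h(s)-h}$ has positive real part on this half-plane, and $P(s-1)$ is real. The Schwarz–Pick lemma gives
$$|P(u)/P(s-1)|^{\pm1}\le C(1+|u-s|)^2\qquad(\operatorname{Re}u\le s-1).$$
Taking $s=\sigma+1$ gives (3), and taking $s=s_\lambda$ gives (4).

*Proof of (c).* A polynomially bounded holomorphic function on a left half-plane is the Laplace transform of a unique distribution supported in $[0,\infty)$; see [11, Ch. VIII]. By (3) and (4), this applies to $h$ on every left half-plane. □

## 4. The $\log2$ Bound and Rigidity

Theorem 3.3(a) says that $t^ke^{-s_\lambda t}\mathfrak m$ is non-negative on $|w|^2$ whenever $w$ is a combination of the exponentials $e^{u_jt}$. We must find which functions these exponentials approximate. By duality, this is a problem about division by $h-\lambda$.

Fix a non-critical $\lambda>h(1)$. Write $\sigma=\operatorname{Re}u$ and $\sigma_+=\max(\sigma,0)$.

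**Lemma 4.1 (Division).** *Suppose $\kappa<\infty$ and $\gamma\ge0$. Let $F$ be entire, vanish at every $u_j$, and satisfy*
$$|F(u)|\le C(1+|u|)^6\,h(2\sigma_++3)^{1/2}e^{\gamma\sigma_+}.\tag{5}$$
*Then $Q=F/(h-\lambda)$ is the Laplace transform of a distribution supported in $[0,\kappa\log2+\gamma]$.*

*Proof.* The roots are simple, so $Q$ is entire. We may assume $Q\not\equiv0$. By (4), $|Q(u)|\le C(1+|u|)^{10}$ for $\sigma\le0$.

*Step 1: exponential type.* Put $T(s)=s^{-1}\log h(s)$. The function $T(s)-(\kappa+1)\log s$ has lower limit $-\infty$. So there are arbitrarily large $r$ for which its minimum on $[1,5r]$ is negative and attained at $5r$. For these $r$,
$$T(5r)\le T(r)+C,\qquad T(5r)\le C\log r.$$
Set $a=T(5r)+\gamma+1$ and
$$F_1=Fe^{-au}(1+u)^{-6},\qquad G_1=(h-\lambda)e^{-au}(1+u)^{-6}.$$
By (5), $F_1$ is bounded independently of $r$ on the lines $\sigma=0$ and $\sigma=(5r-3)/2$. By (3), so is $G_1$ on $\sigma=0$ and $\sigma=5r-1$. The three-lines theorem gives $|F_1|,|G_1|\le C_1$ on the half-disc $D=\{|u|\le2r,\ \sigma\ge0\}$. Also $|G_1(r)|\ge e^{-Cr}$.

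Choose $C_2\ge1$ so that $Q_1=Q/(C_2(1+u)^{10})$ has modulus at most one on the imaginary axis. Let $U$ be harmonic in $D$ with boundary values $\log^+|Q_1|$. Then
$$\log^+|Q_1|\le U\le\log(C_1/|G_1|),$$
because the left side is subharmonic, the right side is superharmonic, and $Q=F_1/G_1$. In particular $U(r)\le Cr$.

Since $U\ge0$ vanishes on the diameter, the boundary Harnack inequality gives $U(u)\le C(\sigma/r)U(r)\le C\sigma$ for $u\in D$ with $|u|\le r$. Letting $r\to\infty$, we obtain $|Q(u)|\le C(1+|u|)^{10}e^{C\sigma_+}$. By the Paley–Wiener–Schwartz theorem, $Q$ is the transform of a distribution with compact support in $[0,\infty)$. Let $b$ be the maximum of this support.

*Step 2: the constant.* The function $Q_1$ has exponential type $b$ in the right half-plane and is bounded on its boundary. By the Ahlfors–Heins theorem [1; 2, §7.2], $s^{-1}\log|Q(s)|\to b$ as $s\to+\infty$ outside a set $\mathcal E$ of finite logarithmic measure. Outside $\mathcal E$, (5) therefore gives
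$$\tfrac12\log h(2s+3)\ge\log h(s)+(b-\gamma-o(1))s.$$
With $\widetilde T(x)=x^{-1}\log h(x-3)$, this reads
$$\widetilde T(2x)\ge\widetilde T(x)+b-\gamma-o(1)\qquad(x\notin\mathcal E+3).$$
For almost every $x\in[1,2]$, only finitely many of the points $2^nx$ lie in $\mathcal E+3$. For such $x$,
$$\liminf_{n\to\infty}\frac{\widetilde T(2^nx)}{\log(2^nx)}\ge\frac{b-\gamma}{\log2}.$$
Apply this to arbitrarily fine finite nets of such $x$, and use monotonicity of $h$ between consecutive points. We obtain $\kappa\ge(b-\gamma)/\log2$. □

**Theorem 4.2 (Spectral rigidity).** *Let $\varphi$ be debiasable in dimension 2, with spectrum $\mathfrak m$ and index $\kappa<\infty$.*

(a) *The restriction of $\mathfrak m$ to $(\kappa\log2,\infty)$ is a positive measure.*

(b) *If $\kappa=0$, then $\mathfrak m$ is a probability measure on $(0,\infty)$.*

*Proof. Proof of (a).* Put $t_*=\kappa\log2$ and fix $\ell\in(0,1)$. Constants may depend on $\ell$.

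*Step 1: a seminorm.* Take a smooth partition of unity $(\chi_n)_{n\in\mathbb Z}$ by translates, with $\chi_n$ supported in the interior of $J_n=[(n-1)\ell,(n+1)\ell]$. For $n\ge0$, put
$$a_n=\inf_{\sigma\ge0}h(\sigma+1)e^{-\sigma(n-2)\ell}.$$
The Fourier transform of $e^{\sigma t}\mathfrak m$ is $y\mapsto h(\sigma+iy)$. So (3) gives
$$|\langle\mathfrak m,\chi_nw\rangle|\le C\inf_{\sigma\ge0}h(\sigma+1)\|e^{-\sigma t}\chi_nw\|_{C^6}\le Ca_n\|w\|_{C^6(J_n)}.$$
We work with the smooth functions $w$ for which
$$p(w)=\sum_{n\ge0}a_n^{1/2}\|w\|_{C^6(J_n)}$$
is finite. Each quadratic form
$$I_k(w)=\sum_{n\ge0}\langle\mathfrak m,\chi_nt^ke^{-s_\lambda t}|w|^2\rangle$$
is continuous for the seminorm $p$. Evaluating the infimum defining $a_n$ at $2\sigma_++2$ gives
$$e^{\ell\sigma}p(e^{ut})\le C(1+|u|)^6h(2\sigma_++3)^{1/2}e^{4\ell\sigma_+}.\tag{6}$$
The same estimate shows that $\sum_n\chi_ne^{ut}$ converges for $p$, locally uniformly in $u$. By Theorem 3.3(a), $I_k\ge0$ on the $p$-closure $\mathcal V$ of the span of the $e^{u_jt}$.

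*Step 2: the annihilator.* Let $\nu$ be a $p$-continuous linear functional vanishing on $\mathcal V$. It defines a distribution supported in $[-\ell,\infty)$, whose Laplace transform is the entire function $\nu(e^{ut})$. By (6), Lemma 4.1 applies to $e^{\ell u}\nu(e^{ut})$ with $\gamma=4\ell$. Hence
$$\nu=(\mathfrak m-\lambda\delta_0)*\mathfrak q,\qquad\operatorname{supp}\mathfrak q\subset[-\ell,t_*+3\ell].$$

*Step 3: correcting a test function.* For smooth $w$ vanishing near $+\infty$, put
$$\mathcal Tw(t)=\langle\mathfrak m-\lambda\delta_0,\,w(t+\cdot)\rangle,$$
so that $\nu(w)=\langle\mathfrak q,\mathcal Tw\rangle$. By (4), $1/(h-\lambda)$ is the transform of a distribution supported in $[0,\infty)$. Using that distribution in the same formula defines $\mathcal T^{-1}$. Neither operator increases the supremum of the support.

Let $\theta$ be smooth, equal to one near $(-\infty,t_*+3\ell]$, and zero on $[t_*+4\ell,\infty)$. Put $\mathcal Rw=\mathcal T^{-1}(\theta\,\mathcal Tw)$. Then $\mathcal T(w-\mathcal Rw)$ vanishes near the support of every $\mathfrak q$ from Step 2. By the Hahn–Banach theorem,
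$$w-\mathcal Rw\in\mathcal V,\qquad\text{while }\mathcal Rw=0\text{ on }[t_*+4\ell,\infty).$$
Distributions have finite order on compact sets. So for $w$ supported in a fixed compact set there is $N$ with $\|\mathcal Rw\|_{C^6[-\ell,\infty)}\le C\|w\|_{C^N}$.

*Step 4: removing the correction.* Let $w$ be a test function supported in $(t_*+5\ell,\infty)$, and put $w_k=t^{-k/2}w$. The supports of $w_k$ and $\mathcal Rw_k$ are disjoint. Therefore
$$0\le I_k(w_k-\mathcal Rw_k)=\langle\mathfrak m,e^{-s_\lambda t}|w|^2\rangle+O\Big(k^{2N+6}\Big(\frac{t_*+4\ell}{t_*+5\ell}\Big)^k\Big).$$
Let $k\to\infty$. Every non-negative test function $\phi$ is a limit of squares $(\chi\sqrt{\phi+\epsilon})^2$, with $\chi$ a fixed cutoff. Hence $\mathfrak m\ge0$ on $(t_*+5\ell,\infty)$. Since $\ell$ is arbitrary, (a) follows.

*Proof of (b).* By (a), $\mathfrak m\ge0$ on $(0,\infty)$, and by Step 1 it has order at most six. For test functions $\chi,\phi$, we have $t^7\chi(t/\epsilon)\phi(t)\to0$ in $C^6$ as $\epsilon\to0$. So $t^7\mathfrak m$ is a positive measure on $[0,\infty)$.

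It follows that $h^{(k)}$ is non-negative, and bounded on $(-\infty,0]$, for every $k\ge7$. Since $h(-\infty)=0$, the Landau–Kolmogorov inequalities give $h^{(j)}(-\infty)=0$ for $j\le6$. Integrating from $-\infty$ shows that all derivatives of $h$ are non-negative. By Bernstein's theorem [14, Ch. IV, §12], $\mathfrak m$ is a positive measure. It has mass $h(0)=1$, and no atom at zero because $h(-\infty)=0$. □

## 5. Divergences with Negative Spectrum and Their Critical Dimensions

Any continuous increasing bijection $h:\mathbb R\to(0,\infty)$ defines a regularizer by $\varphi'=h^{-1}$, up to adding an affine function to $\varphi$. This normalization translates $h$ and multiplies the spectrum by a positive exponential. It changes neither $S$ nor $\kappa$, so we omit it in the next theorem.

**Theorem 5.1 (Divergences with a negative spectral atom).** *Fix $d\ge1$. Let either $m_n=\exp(-b^n)$ with $1<b<\sqrt2$, or $m_n=\exp(-n^2)$. There are $\omega_0,c_0>0$, depending on $d$ and $(m_n)$, such that for $0<\omega\le\omega_0$ the function*
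$$h(s)=\sum_{n\ge1,\ n\ne2}m_ne^{ns}-\omega e^{2s}\tag{7}$$
*defines a regularizer satisfying*
$$S(\alpha,\beta)\ge c_0\|\alpha-\beta\|_{k_{1/2}}^2$$
*for all compactly supported probability measures on $\mathbb R^d$.*

The idea is to multiply by the marginal constraint $B\mu=1$. This expresses the second Hadamard power through higher ones, all of which have positive weight.

*Proof.* Let $h_+$ be the sum in (7), and assume $\omega\le m_3/2$. From $2e^{2s}\le e^s+e^{3s}$ we get $h\ge h_+/2$ and $h'\ge h_+'/2$. So $h$ defines a regularizer. Let $\mu$ be a probability measure with finite support $X$ and self-potential $f$. All constants below are independent of $\mu$ and $\omega$.

*Step 1: an a priori bound.* Put $G_n(x)=\sum_ye^{nf(y)}k_n(x,y)\mu_y$ and $l=l(n)=\max(3,\lceil n/2\rceil)$. In a unit cube $D$ meeting $X$, let $x$ maximize $f$ on $X\cap D$. Then
$$1=B\mu(x)\ge\tfrac12m_le^{-ld}\sum_{y\in D}e^{2lf(y)}\mu_y.$$
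Since $e^{nf}\le1+e^{2lf}$, summing over a lattice of cubes gives
$$\sup_{\mathbb R^d}G_n\le C^n/m_{l(n)}.$$

*Step 2: multipliers.* The reproducing kernel Hilbert space $\mathcal H_t$ of $k_t$ consists of the entire functions with finite norm
$$\|F\|_{\mathcal H_t}^2=(2t/\pi)^d\iint|F(x+iy)|^2e^{-4t|y|^2}dx\,dy;$$
see [12]. Since $|G_n(x+iy)|\le e^{n|y|^2}G_n(x)$,
$$\|FG_n\|_{\mathcal H_t}\le(t/j)^{d/2}\frac{C^n}{m_{l(n)}}\|F\|_{\mathcal H_j}\qquad(t\ge j+n/2).\tag{8}$$

*Step 3: dominating the negative term.* For $\xi\in\mathbb R^X$, define
$$|\xi|_n=\|e^{nf}\xi\|_{k_n}=\sup_{\|F\|_{\mathcal H_n}\le1}|\langle e^{nf}F,\xi\rangle|,\qquad\mathcal N(\xi)^2=\sum_{n\ne2}\frac{m_n}n|\xi|_n^2.$$
The marginal constraint reads
$$1=\sum_{n\ne2}m_ne^{nf}G_n-\omega e^{2f}G_2.\tag{9}$$
Multiply (9) by $e^{2f}F$, pair with $\xi$, and use (8) with $j=2$ and $t=n+2$. Since $\omega\le m_2$, the Cauchy–Schwarz inequality gives
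$$|\xi|_2\le\sum_{n\ge1}\frac{C^nm_n}{m_{l(n)}}|\xi|_{n+2}\le\Theta\,\mathcal N(\xi),\qquad\Theta^2=\sum_{n\ge1}\frac{(n+2)C^{2n}m_n^2}{m_{n+2}\,m_{l(n)}^2}.\tag{10}$$
The logarithm of the $n$th term of $\Theta^2$ is $-(2-b^2+o(1))b^n$ for the first sequence and $-n^2/2+O(n)$ for the second. So $\Theta<\infty$ for every value of $C$.

Next multiply (9) by $F$ and use (8) with $j=1/2$ and $t=n$. This gives
$$\|\xi\|_{k_{1/2}}\le\sum_{n\ge1}\frac{C^nm_n}{m_{l(n)}}|\xi|_n\le C'\mathcal N(\xi).\tag{11}$$
Here (10) controls the term $n=2$. The other terms are controlled by Cauchy–Schwarz and the same convergent series, because $m_n\ge m_{n+2}$.

*Step 4: positivity.* Let $\langle\cdot,\cdot\rangle_n$ be the inner product of $|\cdot|_n$. For $\eta$ of total mass zero, the integrand of Lemma 2.3 equals $\sum_{n\ne2}m_nP_n-\omega P_2$, where
$$P_n=\tfrac1n|\eta|_n^2+2\langle\eta,\zeta\rangle_n+2n|\zeta|_n^2.$$
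The eigenvalues of $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ lie in $(\frac13,3)$. So $P_n$ lies between $\frac13$ and $3$ times $n^{-1}|\eta|_n^2+n|\zeta|_n^2$. By (10), the integrand is at least
$$(\tfrac13-6\omega\Theta^2)\big(\mathcal N(\eta)^2+\mathcal N(\zeta)^2\big).$$
Take $\omega_0=\min(m_3/2,\,1/(36\Theta^2))$. Lemma 2.3 and (11) prove the theorem for measures with the same finite support. Lemma 2.1(b) extends it to all compactly supported measures. □

The dependence of $\omega_0$ on $d$ cannot be removed for the first sequence, as the next theorem shows.

**Theorem 5.2 (Rigidity in unbounded dimension).** *Suppose that $\varphi$ is debiasable in every dimension and that $h'(s)/h(s)\asymp\log s$ as $s\to\infty$. Then its spectrum is positive.*

*Proof.* Fix $\theta>0$ and finitely many numbers $u<0$. For large $N$, define $v_u$ by
$$(N-1)h(u)+h(v_u)=N.$$
Put $s=v_{-\theta}$, $R=s+\theta$ and $\xi_u=v_u-u-R$. We have $h(v_u)\asymp N\asymp h(s)$. Hence $v_u=s+O(1/\log s)$ and $\xi_u=O(1)$ as $N\to\infty$.

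In $\mathbb R^N$, let $\mu$ be uniform on the points $z_i=\sqrt{R/2}\,e_i$, and put $x_{i,u}=(1+\xi_u/R)z_i$. Note that $z_i=x_{i,-\theta}$. Setting $f(x_{i,u})=|x_{i,u}|^2+u+\theta/2$ gives
$$M(x_{i,u},x_{j,u'})=\begin{cases}u+u'+\theta,&i\ne j,\\ v_u+v_{u'}-s+\xi_u\xi_{u'}/R,&i=j.\end{cases}$$
Taking $u'=-\theta$ shows that $B\mu=1$ at these points, so $f$ is the self-potential. On $\operatorname{supp}\mu$, the matrix $B$ has diagonal entries $h(s)$ and all other entries $h(-\theta)\in(0,h(s))$. It is therefore invertible.

If $\sum c_u=0$, then $\eta=N^{-1}\sum_{i,u}c_u\delta_{x_{i,u}}$ satisfies $B\eta=0$ on $\operatorname{supp}\mu$. The entries of $M$ with $i=j$ equal $s+O(1/\log s)$. There $h=O(N)$, and $\psi=o(N)$ because $h'/h\to\infty$. Thus Lemma 2.2 gives, in the limit,
$$\sum c_uc_{u'}\psi(u+u'+\theta)\ge0.$$
Taking difference quotients, and using that $\theta$ is arbitrary, we find that $h'(a+a')$ is PSD on $\mathbb R$. By Widder's theorem, $h'(s)=\int e^{ts}d\rho(t)$ with $\rho\ge0$. Since $h'$ is integrable at $-\infty$, $\rho$ lives on $(0,\infty)$. Hence $\mathfrak m=\rho/t\ge0$. □

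## 6. The Sharp Rigidity Trichotomy and an Explicit Phase Transition

**Theorem 6.1 (Sharp rigidity trichotomy).** *Fix $d\ge2$ and consider the quadratic cost on $\mathbb R^d$.*

(i) *A regularizer with $\kappa=0$ is debiasable in dimension $d$ if and only if $h$ is the moment generating function of a positive random variable. In that case $S(\alpha,\beta)>0$ for $\alpha\neq\beta$ in every dimension.*

(ii) *Let $0<\kappa<\infty$. Every regularizer of index $\kappa$ that is debiasable in dimension $d$ has positive spectrum on $(\kappa\log2,\infty)$. For each $t_0\in(0,\kappa\log2)$, one such regularizer has a negative atom at $t_0$ and is not debiasable in sufficiently high dimension.*

(iii) *For each $t_0>0$, some regularizer with $\kappa=\infty$ is debiasable in dimension $d$ and has a negative atom at $t_0$.*

*The examples in (ii) and (iii) satisfy $S(\alpha,\beta)>0$ for $\alpha\ne\beta$ on $\mathbb R^d$.*

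*Proof.* Part (i) follows from Theorem 4.2(b) and Proposition 2.4. The first assertion of (ii) is Theorem 4.2(a).

For $m_n=\exp(-b^n)$, the largest terms in (7) have $n=\log_bs+O(1)$. So $\log h_+(s)=s\log s/\log b+O(s)$. Since $\log h_+$ is convex, $h'/h\asymp h_+'/h_+\asymp\log s$.

Replacing $h(s)$ by $h(t_0s/2)$ amounts to changing $\varepsilon$. It moves the negative atom to $t_0$ and makes the index $t_0/(2\log b)$. Choose $b=e^{t_0/(2\kappa)}$. Then $b<\sqrt2$ exactly when $t_0<\kappa\log2$, and Theorems 5.1 and 5.2 give (ii).

For (iii), rescale the example with $m_n=e^{-n^2}$, for which $\log h(s)\sim s^2/4$. □

**Corollary 6.2 (Maximal growth and a transition at $\sqrt2$).** *Fix $d\ge2$.*

(a) *Every regularizer debiasable in dimension $d$ satisfies $\varphi(r)=O(r\log r)$.*

(b) *Consider (7) with $m_n=\exp(-b^n)$ and $0<\omega\le m_3/2$. If $b>\sqrt2$, then $S$ takes negative values for every such $\omega$. If $1<b<\sqrt2$, then $S$ is positive off the diagonal for all sufficiently small $\omega$.*

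*Proof.* For $\kappa>0$, part (a) follows from the definition of $\kappa$. For $\kappa=0$, Theorem 4.2(b) gives $h(s)\ge ce^{ts}$ on $[0,\infty)$ for some $c,t>0$, so $\varphi'(r)=O(\log r)$.

In (b), $\kappa\log2=\log2/\log b$, which is less than $2$ exactly when $b>\sqrt2$. Apply Theorems 4.2(a) and 5.1. □

**Remark 6.3 (Open cases).** Theorem 3.3 uses a direction transverse to the line carrying the atoms, so we do not prove rigidity for $d=1$. We do not decide whether the endpoint $\kappa\log2$ can carry a negative atom when $0<\kappa<\infty$. A necessary and sufficient criterion for $\kappa>0$ also remains open. By Theorem 6.1(ii), it must depend on the dimension.
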